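# A MARGIN OF ORDER $d^{1/4}$ IS THE PRICE OF TARGETED NASTY NOISE FOR MULTICLASS LINEAR CLASSIFIERS OVER MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiclass linear classifiers were recently shown to be learnable with error far below the nasty noise rate. That result assumes a mixture of components with covariance at most $\sigma^2\mathbb I_d$ and weight at least $\alpha\approx1/k$, and a margin that does not depend on the dimension $d$. We prove that it cannot be extended to an adversary that also sees the test point, and we determine the margin that such an adversary forces. Let the noise rate $\eta$ and the target error $\epsilon$ be at most a small multiple of $\alpha$, and let $d$ be large in terms of these parameters. The least sufficient margin is then $\Theta(\sigma(\eta d/\epsilon)^{1/4})$ for arbitrary learners and $\Theta(\sigma(\eta d/(\alpha\epsilon))^{1/4})$ for proper learners. For logconcave components it is $\sigma(\eta/\alpha)^{1/2}d^{1/4}$, up to a factor $O(\sqrt{\log(1/\eta)})$. The lower bounds hold for randomized learners and every sample size. Both bounded covariance bounds are attained by deterministic polynomial-time algorithms.

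## 1 INTRODUCTION

This paper concerns the limits of noise-tolerant learning of multiclass linear classifiers (MLCs). Anonymous (2026), which we call the source paper, learns $k$-class MLCs properly to error $\epsilon$ under nasty noise of rate $2^{-12}k^{-2}$. It needs a margin $O(\sigma\sqrt{k/\epsilon})$ for mixtures of bounded covariance distributions, and $O(\sigma\log(k/\epsilon))$ for mixtures of logconcaves. Neither margin involves the dimension.

Its analysis is pointwise. A test point $x$ is classified correctly whenever many clean samples have nearly the same scores as $x$ under the learned $\hat w$. This dense pancake condition is proved for every $w$ and most $x$. To protect individual predictions, one wants the other order of quantifiers: most $x$ should be safe from every corruption. This leads to the following question.

> Do the margin and mixture assumptions still give small error when the nasty adversary knows the test point, and how large must the margin be?

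We show that no dimension-free margin suffices, and that the right order is $\sigma d^{1/4}$. This is far below the radius $\sigma\sqrt d$ that a component can have. We also show that proper learning, an explicit aim of the source paper, costs a factor of order $k$ in the error.

An MLC is a map $h_W(x)=\arg\max_{y\in[k]}\langle W_y,x\rangle$ with $W\in\mathbb R^{k\times d}$, where ties go to the smallest label. A learner is *proper* if it always outputs an MLC. We use the instance-targeted model of Gao et al. (2021) and Hanneke et al. (2022).

**Definition 1.1 (Targeted nasty noise).** Let $\overline S$ be a sequence of $n$ independent examples from a distribution $\mathcal D$ on $\mathbb R^d\times[k]$. A sequence $S$ is *admissible* if it differs from $\overline S$ in at most $\eta n$ positions. The *targeted error* of a learner $\mathcal A$ is
$$\operatorname{terr}(\mathcal A,\overline S)=\mathbb E_{(x,y)\sim\mathcal D}\ \sup_{S\text{ admissible}}\ \Pr_{\mathcal A}\big[\mathcal A(S)(x)\ne y\big].$$

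The adversary does not see the learner's coins. This strengthens our lower bounds and does not affect our upper bounds, whose learners are deterministic.

### 1.1 Main results

The assumptions are those of the source paper, whose theorems take $\alpha\in[0.6/k,1/k]$.

**Assumption 1.1 (Margin).** Some $W^*$ with $\|W^*\|_F\le1$ satisfies $\langle W^*_y-W^*_{y'},x\rangle\ge\gamma$ for all $(x,y)$ in the support of $\mathcal D$ and all $y'\ne y$.

**Assumption 1.2 (Mixture).** The marginal of $\mathcal D$ is $\sum_{j=1}^Kq_j\mathcal D_j$. Each $q_j\ge\alpha$, and $\mathcal D_j$ has mean $\mu_j$ and covariance at most $\sigma^2\mathbb I_d$.

**Assumption 1.3 (Logconcavity).** Each $\mathcal D_j$ is also logconcave.

In both theorems, $c$ is a small and $C$ a large universal constant. We take $k\ge2$, $\alpha\le1/2$, $\eta,\epsilon\in(0,c\alpha]$ and $\delta\in(0,1/2)$. Learners know $\alpha,\eta,\sigma,\gamma$. Put $n_0=\frac{Cd}{\alpha\eta}\log\frac{d}{\alpha\delta}$. As in the source paper, running times treat convex programs as solved exactly.

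**Theorem 1.2 (Main theorem, bounded covariance).** *Let*
$$\gamma_{\rm imp}=\sigma\Big(\frac{\eta d}{\epsilon}\Big)^{1/4},\qquad\gamma_{\rm prop}=\sigma\Big(\frac{\eta d}{\alpha\epsilon}\Big)^{1/4},\qquad\gamma_0=\frac{\sigma}{\alpha^2\sqrt\eta}+\frac{\sigma}{\sqrt{\alpha\epsilon}}.$$

*(a) Let $d\ge C/(\epsilon\eta^3)$. If $\gamma\le c\gamma_{\rm imp}$, then for every $n$ and every learner, some $\mathcal D$ satisfying Assumptions 1.1 and 1.2 has $\mathbb E\operatorname{terr}>\epsilon$. If $\gamma\le c\gamma_{\rm prop}$, the same holds for every proper learner.*

*(b) Let Assumptions 1.1 and 1.2 hold and $n\ge n_0$. If $\gamma\ge C(\gamma_{\rm imp}+\gamma_0)$, a deterministic polynomial-time learner has $\operatorname{terr}\le\epsilon$ with probability at least $1-\delta$. If $\gamma\ge C(\gamma_{\rm prop}+\gamma_0)$, such a learner can also be proper.*

**Theorem 1.3 (Main theorem, logconcaves).** *Let*
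$$\gamma_{\rm lc}=\sigma\Big(\frac\eta\alpha\Big)^{1/2}d^{1/4},\qquad\gamma_0'=\frac{\sigma}{\alpha^2\sqrt\eta}+\sigma\log\frac1\epsilon .$$

*(a) Let $d\ge C/\eta^3$ and $\gamma\le c\gamma_{\rm lc}$. For every $n$ and every learner, some $\mathcal D$ satisfying Assumptions 1.1–1.3 has $\mathbb E\operatorname{terr}\ge0.9\alpha$.*

*(b) Let Assumptions 1.1–1.3 hold and $n\ge n_0$. If $\gamma\ge C(\sigma(\eta d/\alpha)^{1/4}+\gamma_0')$, a deterministic polynomial-time proper learner has $\operatorname{terr}\le\epsilon$ with probability at least $1-\delta$.*

*(c) If also $n\ge Cd/(\alpha^4\eta^2\delta^2)$ and running time is unrestricted, the margin condition in (b) can be replaced by $\gamma\ge C(\gamma_{\rm lc}\sqrt{\log(1/\eta)}+\gamma_0')$.*

**Remark 1.4 (The cost of being proper).** The terms $\gamma_0,\gamma_0'$ do not depend on $d$, so they are dominated when $d$ is large. In that range, Theorem 1.2 says that the optimal error is of order $\eta d(\sigma/\gamma)^4$. The optimal proper error is $1/\alpha\approx k$ times larger, as long as it is below $c\alpha$.

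**Remark 1.5 (A threshold for logconcaves).** Fix $\alpha$, take $\eta=c\alpha$, and let $d$ grow. By Theorem 1.3(a) and (b), a constant-factor change in $\gamma\asymp\sigma d^{1/4}$ takes the optimal error from at least $0.9\alpha$ to at most $e^{-d^{1/4}}$.

### 1.2 Overview of techniques

**Erasing the evidence.** Bounded covariance permits examples with only about $(\gamma/\sigma)^2$ nonzero coordinates, and an $\epsilon$ fraction can be sparser by a further factor $\epsilon$. Such a test point shares a coordinate with roughly an $\epsilon(\gamma/\sigma)^4/d$ fraction of the sample. By replacing these examples, the adversary removes all information about its label.

**Light components as levers.** A linear classifier must serve all components at once. A component of weight $\alpha$ is $1/\alpha$ times cheaper to alter than a heavy one. We alter it so that fitting it forces an error on a rare point of a heavy component.

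**Controlling leakage.** We estimate centers for the components and fit a regularized squared hinge loss to them. The fitted matrix lies close to a subspace of dimension at most $2K$ that the adversary cannot influence. Its part outside the subspace has norm $O(\sigma/\gamma)$. Against noise of length $\sigma\sqrt d$, that part changes scores by $O(\sigma^2\sqrt d/\gamma)$, which explains the fourth root. The improper learner gains the factor $k$ by choosing the regularization separately for each test point.

## 2 RELATED WORK

Nasty noise was introduced by Bshouty et al. (2002). Talwar (2020) and Shen (2025) obtained error below the noise rate for halfspaces, using margins and dense pancakes. The source paper extends this to MLCs and nasty noise. In all of these results the corruption is independent of the test point.

For targeted poisoning, Gao et al. (2021) show that homogeneous halfspaces on the uniform sphere tolerate $o(n/\sqrt d)$ replacements and no more. Hanneke et al. (2022) prove that the optimal distribution-free error is $\Theta(\eta\cdot\mathrm{VC})$, and give a proper halfspace learner with error $O(d^3\eta)$. Chornomaz et al. (2025) treat the agnostic case. Blum et al. (2021) study clean-label insertions, and Balcan et al. (2022) study certified predictions. The error bounds just quoted are vacuous for halfspaces when $\eta$ is fixed and $d$ grows. To our knowledge, the optimal margin in that regime was not known under Assumptions 1.1–1.3, even for two classes.

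We borrow several tools.

- Program (3) is the support graph program of the source paper, with an objective added.
- The estimate of a weighted mean from second moments is standard in robust statistics (Steinhardt et al., 2018).
- Voting over disjoint blocks is due to Levine & Feizi (2021), and is also used by Gao et al. and Hanneke et al.
- A reflection argument like that for Construction 3 appears in Blum et al. (2021).
- The ratio $d^{1/4}$ is familiar from classifying two Gaussians given one example (Schmidt et al., 2018).

## 3 PRELIMINARIES

We rescale so that $\sigma=1$. The constant $c$ is chosen first and $C$ afterwards. Constants hidden in $O(\cdot)$ depend on neither.

**Margins and loss.** For $b\in\mathbb R^k$, let $\operatorname{mar}(b,y)=b_y-\max_{y'\ne y}b_{y'}$. The set $\mathcal K_y=\{b:\operatorname{mar}(b,y)\ge\gamma/2\}$ is closed and convex. Since $\operatorname{mar}(\cdot,y)$ is $\sqrt2$-Lipschitz,
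$$\operatorname{dist}(Wx,\mathcal K_y)\le\gamma/4\quad\Longrightarrow\quad h_W(x)=y.\tag{1}$$
For labeled points $(c_i,y_i)$ with nonnegative weights $\omega_i$ of total at most one, define
$$\operatorname{Fit}_\lambda=\arg\min_W\ \lambda\|W\|_F^2+\sum_i\omega_i\operatorname{dist}(Wc_i,\mathcal K_{y_i})^2.\tag{2}$$

**Support graphs.** Write $\overline S=(\bar x_i,\bar y_i)_i$ and $S=(x_i,y_i)_i$. Let $j(i)$ be the component that generated $\bar x_i$. For $I\subseteq[n]$, the program $\mathrm{SG}(I)$ ranges over symmetric nonnegative matrices $(a_{ii'})_{i,i'\in I}$ with row sums $a_i$. It maximizes $\sum_ia_i$ subject to
$$a_i\le1,\quad a_{ii'}\le\frac{2a_i}{\alpha n},\quad a_{ii'}=0\text{ if }y_i\ne y_{i'},\quad\sum_{i,i'}a_{ii'}(x_i-x_{i'})(x_i-x_{i'})^\top\preceq16|I|\,\mathbb I_d.\tag{3}$$

## 4 CONSTRUCTIONS AND ALGORITHM

### 4.1 Hard instances

The instances use labels 1 and 2, written $y=+1$ and $y=-1$. Write $\mathbb R^d=\mathbb Re_0\oplus\mathbb R^{d'}$ with $d'=d-1$, and put
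$$R=10\gamma,\qquad p=1000\epsilon,\qquad t_0=4R^2,\qquad t_1=pt_0,\qquad\tau^2=\frac{R^2}{t_1}=\frac1{4p}\ge1.$$
For $s\in\{\pm1\}^{d'}$, let $Z_t(s)$ have coordinates $(R\sqrt{d'}/t)s_i\xi_i$, where the $\xi_i$ are independent Bernoulli$(t/d')$ variables. Its mean is $Rs/\sqrt{d'}$ for every $t$. Each coordinate has second moment $R^2/t$.

Each construction gives a secret $s$, a labeled mixture $Q_s$, a unit vector $v_s$, and an attack. An *attack* consists of an event $\mathcal E$ in the generation of the test point and a distribution $Q'$ to be shown to the learner when $\mathcal E$ occurs.

**Construction 1 (All learners).** The secret $s\in\{\pm1\}^{d'}$ is uniform, and $v_s=s/\sqrt{d'}$. Each label $y$ has one component, of weight $1/2$. It outputs $yZ_{t_1}(s)$ with probability $p$, and $yZ_{t_0}(s)$ otherwise.

The event $\mathcal E$ is that the test point is of the first kind. Let $U$ be its support. Then $Q'$ is $Q_s$ with the coordinates in $U$ set to zero.

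**Construction 2 (Proper learners, $\alpha\le1/4$).** The secret is as before, and $v_s=(e_0+s/\sqrt{d'})/\sqrt2$. Each label $y$ has two components.

- The *light* component has weight $\alpha$ and outputs $y(Z_{t_0}(s)-\frac R2e_0)$.
- The *heavy* component has weight $\frac12-\alpha$. With probability $1-p$ it outputs $y\frac R2e_0$. Otherwise it *jumps* to $y(\frac R2e_0-Z_{t_1}(\tilde s)+\zeta)$, with fresh uniform signs $\tilde s$ and $\zeta\sim N(0,\tau^2\mathbb I_{d'})$.

The event $\mathcal E$ is that the test point is a jump. Let $U$ be the support of its $Z_{t_1}(\tilde s)$. Then $Q'=Q_{s'}$, where $s'$ equals $\tilde s$ on $U$ and $s$ elsewhere.

**Construction 3 (Logconcave).** The secret $s$ is uniform on the sphere of radius $R$ in $\mathbb R^{d'}$, and $v_s=(e_0+s/R)/\sqrt2$. Each label $y$ has a component $N(ys,\frac12\mathbb I_{d'})$ of weight $\alpha'$, where $\alpha'=\alpha$ if $\alpha\le1/3$ and $\alpha'=1/2$ otherwise. Any remaining weight goes to the point $Re_0$, with label $+1$.

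The event $\mathcal E$ is that the test point $x$ comes from a Gaussian component. Then $Q'$ is the same mixture with $s$ replaced by its projection $s'$ onto $x^\perp$.

### 4.2 Algorithm

If a step below is undefined on its input, the learner outputs $h_0$.

**Algorithm 1 (Regularized fit to centers).**

1. Run Algorithm 2 to obtain groups $I_g$, labels $\hat y_g$ and centers $c_g$. Put $\pi_g=|I_g|/n$.
2. *Proper output.* Return $h_W$, where $W=\operatorname{Fit}_\lambda$ for the points $(c_g,\hat y_g)$, the weights $\pi_g$, and $\lambda=\alpha\gamma^2/512$.
3. *Improper output.* Take $T=\lfloor n/N\rfloor$ consecutive blocks of $N=\lfloor1/(140\eta)\rfloor$ indices. Return the following rule for classifying $x$.
   - Put $\rho=26+\min_g\|x-c_g\|$. Let $\lambda$ be the least element of $2^{\mathbb Z}$ that is at least $10^8\eta\rho^2/\gamma^2$.
   - For each block $B$, compute $W_{B,\lambda}=\operatorname{Fit}_\lambda$, where each $i\in B\cap I_g$ contributes $(c_g,\hat y_g)$ with weight $1/N$.
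   - Output a most frequent value of $h_{W_{B,\lambda}}(x)$.

**Algorithm 2 (Centers).**

1. Solve $\mathrm{SG}([n])$. Keep the indices with $a_i\ge1/2$, and for these set $\tilde x_i=\sum_{i'}a_{ii'}x_{i'}/a_i$.
2. Put $r=22/\sqrt{\alpha\eta}$. Two kept indices, possibly equal, are *neighbors* if their labels agree and $\|\tilde x_i-\tilde x_{i'}\|\le2r$. An index is *core* if it has at least $\alpha n/2$ neighbors.
3. The groups $I_g$ are the connected components of the neighbor graph on the core indices. Let $\hat y_g$ be the common label in $I_g$.
4. For each $g$, solve $\mathrm{SG}(I_g)$ and use its row sums to set $c_g=\sum_{i\in I_g}a_ix_i\big/\sum_{i\in I_g}a_i$.

## 5 ANALYSIS

### 5.1 Lower bounds

The mixtures $Q_s$ have a margin only with high probability. The next lemma makes the margin hard and turns an attack into admissible replacements. Let $M_s=\{(x,y):y\langle v_s,x\rangle\ge2\gamma\}$. Obtain $\mathcal D_s$ by conditioning each component of $Q_s$ on $M_s$, keeping the weights.

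**Lemma 5.1 (From attacks to targeted error).** *Suppose that every component of every $Q_s$ has a constant label, weight at least $\alpha$, covariance at most $\frac12\mathbb I_d$, and mass at most $\beta$ outside $M_s$. Suppose that, for $(x,y)\sim Q_s$,*
$$\Pr[(x,y)\notin M_s\mid\mathcal E]+\frac{\beta+\mathbb E[\mathrm{TV}(Q_s,Q')\mid\mathcal E]}{\eta}\le10^{-3}.\tag{4}$$
*Then $\mathcal D_s$ satisfies Assumptions 1.1 and 1.2, and also Assumption 1.3 if the components of $Q_s$ are logconcave. Moreover, for every $n$ and $\mathcal A$, with $S'\sim(Q')^n$,*
$$\mathbb E_s\,\mathbb E_{\overline S\sim\mathcal D_s^n}\operatorname{terr}\ \ge\ \Pr[\mathcal E]\big(\Pr[\mathcal A(S')(x)\ne y\mid\mathcal E]-10^{-3}\big).$$

Appendix A proves the lemma and applies it to the three constructions, which gives part (a) of both theorems. It also shows that the source paper's algorithm, as specified, can fail at much larger margins.

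**Proposition 5.2 (One replacement against pruning and hinge loss).** *Let $k=2$, $\alpha=1/2$, $\gamma\le c\sqrt d$ and $Cd\le n\le e^{cd}$. For some $\mathcal D$ satisfying Assumptions 1.1–1.3, the following holds with probability $1-e^{-\Omega(d)}$ over the sample and the test point. After one replacement, Program (9) of the source paper has a feasible solution that keeps every example, and every minimizer of its hinge loss (8) on those examples misclassifies the test point.*

### 5.2 Sample complexity

For the rest of Section 5, let Assumptions 1.1 and 1.2 hold, with $\eta\le c\alpha$, $n\ge n_0$ and $\gamma\ge C\alpha^{-2}\eta^{-1/2}$.

**Lemma 5.3 (Regular samples).** *Each component has a label $y_j^*$ with $\operatorname{mar}(W^*\mu_j,y_j^*)\ge\gamma-\sqrt2$. A draw from $\mathcal D_j$ has a different label with probability at most $\gamma^{-2}$, and with probability zero if $\mathcal D_j$ is logconcave.*

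*With probability at least $1-\delta/2$, the sample $\overline S$ is* regular*: there are sets $G_j\subseteq\{i:j(i)=j,\ \bar y_i=y_j^*\}$ such that, for every $j$,*

- *(R1) $|G_j|\ge\frac34q_jn$, and $\sum_{j'}|G_{j'}|\ge(1-\eta)n$;*
- *(R2) $\sum_{i\in G_j}(\bar x_i-\mu_j)(\bar x_i-\mu_j)^\top\preceq4|G_j|\,\mathbb I_d$;*
- *(R3) at most $T/10$ blocks have fewer than $q_jN/2$ indices with $j(i)=j$.*

Fix a regular sample. Let $V$ be the span of the $\mu_j$ and the empirical means of the sets $\{\bar x_i:i\in G_j\}$. Let $P$ and $P^\perp$ be the projections onto $V$ and $V^\perp$. Then $\dim V\le2/\alpha$, and $V$ depends on neither the test point nor the corruption.

### 5.3 Analysis of Algorithm 2

Put $\Delta=880\alpha^{-3/2}\eta^{-1/2}$. The margin condition gives $\Delta\le\gamma\sqrt\alpha/128$.

**Proposition 5.4 (Centers).** *For a regular sample and every admissible $S$, there is a map $j\mapsto g(j)$ from the components onto the groups such that:*

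1. *$\hat y_{g(j)}=y_j^*$, $\ \|c_{g(j)}-\mu_j\|\le\Delta$ and $\pi_{g(j)}\ge\alpha/2$;*
2. *all but $7\eta n$ indices $i$ belong to $I_{g(j(i))}$;*
3. *$\|P^\perp c_g\|\le26$ for every $g$, and $\theta:=\sum_g\pi_g\|P^\perp c_g\|^2\le10^4\eta$.*

The centers may therefore be inaccurate inside $V$, but they are accurate outside it.

### 5.4 Analysis of Algorithm 1

**Lemma 5.5 (Regularized fit).** *Suppose $W^*c_i\in\mathcal K_{y_i}$ for every point in (2). Let $W=\operatorname{Fit}_\lambda$, let $u_i=Wc_i-\operatorname{proj}_{\mathcal K_{y_i}}(Wc_i)$, and let $\ell(\lambda)=\sum_i\omega_i\|u_i\|^2$. Then:*

1. *$\|W\|_F\le1$ and $\ell(\lambda)\le\lambda$;*
2. *$\|WP^\perp\|_F^2\le\lambda^{-1}\sum_i\omega_i\|P^\perp c_i\|^2$;*
3. *$\sum_{\lambda\in2^{\mathbb Z}}\ell(\lambda)/\lambda\le2$;*
4. *if each $c_i$ is moved by at most $\Delta$, the residuals $u_i'$ of the new fit satisfy $\sum_i\omega_i\|u_i-u_i'\|^2\le4\Delta^2$.*

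The hypothesis holds for the pairs $(\mu_j,y_j^*)$ and $(c_g,\hat y_g)$, because $\gamma-\sqrt2(1+\Delta)\ge\gamma/2$. For a test point $x=\mu_j+z$ and any $W$ with $\|W\|_F\le1$, the triangle inequality gives
$$\operatorname{dist}(Wx,\mathcal K_{y_j^*})\le\operatorname{dist}(Wc_{g(j)},\mathcal K_{y_j^*})+\Delta+\|Pz\|+\|WP^\perp\|_F\|P^\perp z\|.\tag{5}$$
By (1), $h_W(x)=y_j^*$ if each of the four terms is at most $\gamma/16$. Appendix D verifies this outside a small set of test points that does not depend on $S$, and so proves the upper bounds.

## 6 CONCLUSION AND LIMITATIONS

Under the assumptions of the source paper, showing the test point to the adversary raises the necessary margin from a dimension-free quantity to order $\sigma d^{1/4}$. For bounded covariance mixtures with $\eta,\epsilon\le c\alpha$ and large $d$, we determined this margin up to a universal constant, for both proper and improper learners.

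For logconcave mixtures a factor $\sqrt{\log(1/\eta)}$ remains, and our efficient learner is a factor $(\alpha/\eta)^{1/4}$ above the lower bound. We have not optimized $\gamma_0$, $\gamma_0'$ or the sample size. The improper learner uses the fact that Definition 1.1 does not allow the adversary to reorder the sample. The proper learners do not need this.

## REFERENCES

Anonymous. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. Conference submission, 2026. Equation numbers cited here refer to this version. A preprint with the same title is R. Adhikari and S. Zeng, arXiv:2605.18662.

M.-F. Balcan, A. Blum, S. Hanneke, and D. Sharma. Robustly-reliable learners under poisoning attacks. *COLT*, 2022.

A. Blum, S. Hanneke, J. Qian, and H. Shao. Robust learning under clean-label attack. *COLT*, 2021.

N. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 2002.

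B. Chornomaz, Y. Koren, S. Moran, and T. Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv:2506.03075, 2025.

J. Gao, A. Karbasi, and M. Mahmoody. Learning and certification under instance-targeted poisoning. *UAI*, 2021.

S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Levine and S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*, 2021.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

G. Paouris. Concentration of mass on convex bodies. *Geometric and Functional Analysis*, 2006.

L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Madry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.

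J. Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. *ALT*, 2025.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

K. Talwar. On the error resistance of hinge-loss minimization. *NeurIPS*, 2020.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A LOWER BOUNDS

### A.1 Proof of Lemma 5.1

By (4), $\beta\le1/2$. Conditioning on $M_s$ therefore at most doubles a component's second moment about its old mean, so the new covariance is at most $\mathbb I_d$. Restriction to a halfspace preserves logconcavity. Assumption 1.1 holds with $W_1^*=v_s/\sqrt2$, $W_2^*=-v_s/\sqrt2$ and all other rows zero.

Draw $s$ and a test point from $Q_s$. Draw $\overline S\sim\mathcal D_s^n$, independently of the test point given $s$. On $\mathcal E$, couple $\overline S$ with $S'\sim(Q')^n$ by an optimal coupling in each position. Given $\mathcal E$, the expected fraction of differing positions is at most $\beta+\mathbb E[\mathrm{TV}(Q_s,Q')\mid\mathcal E]$. By Markov's inequality and (4), with conditional probability at least $1-10^{-3}$, the sample $S'$ is admissible and $(x,y)\in M_s$.

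As a measure, $\mathcal D_s$ dominates the restriction of $Q_s$ to $M_s$. Hence the expected targeted error is at least
$$\Pr\big[\mathcal E,\ (x,y)\in M_s,\ S'\text{ admissible},\ \mathcal A(S')(x)\ne y\big],$$
which gives the claim. □

### A.2 Proof of Theorem 1.2(a)

A distribution with a given margin also has every smaller margin. So we take $\gamma=c\gamma_{\rm imp}$ with Construction 1, and $\gamma=c\gamma_{\rm prop}$ with Construction 2. If $\alpha>1/4$, then $\gamma_{\rm prop}\le\sqrt2\gamma_{\rm imp}$, and we use Construction 1 for the proper claim too, with $\gamma=c\gamma_{\rm prop}$. In all cases
$$c^2\sqrt C/(\epsilon\eta)\le\gamma^2\le c^2d.$$
In particular $t_0\le d'$, so the constructions are well defined.

**Hypotheses of Lemma 5.1.** In Construction 1, both kinds of points have the same mean. A component therefore has covariance at most $(R^2/t_0+pR^2/t_1)\mathbb I_d=\frac12\mathbb I_d$. In Construction 2, a light component has covariance at most $\frac14\mathbb I_d$. The displacement in a jump has mean zero and covariance $2\tau^2\mathbb I_{d'}$, so a heavy component has covariance at most $\frac12\mathbb I_d$.

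Given $s$, the mean of $y\langle v_s,x\rangle$ is at least $R/(2\sqrt2)>3.5\gamma$, both in each component and given $\mathcal E$. Its variance given $s$ and $\mathcal E$ is at most $2\tau^2$. Chebyshev's inequality gives $\beta\le\gamma^{-2}$ and $\Pr[(x,y)\notin M_s\mid\mathcal E]\le1/(p\gamma^2)$.

We have $\mathbb E|U|=t_1$, and a fresh $Z_t$ with $t\le t_0$ has a nonzero coordinate in $U$ with probability at most $|U|t_0/d'$. In Construction 1, the expected total variation is thus at most $t_0t_1/d'=O(\epsilon\gamma^4/d)$. In Construction 2 only the light components depend on $s$, so it is at most $2\alpha t_0t_1/d'=O(\alpha\epsilon\gamma^4/d)$. Both quantities are $O(c^4\eta)$. Thus (4) holds for small $c$ and large $C$.

**All learners.** In Construction 1, condition on $\mathcal E$ and $U$. The point $x$ is determined by the signs $(ys_i)_{i\in U}$, and $Q'$ is determined by $(s_i)_{i\notin U}$. These signs are jointly independent of $y$. Every learner therefore errs with conditional probability at least $1/2$. Lemma 5.1 gives expected targeted error at least $p(\frac12-10^{-3})>\epsilon$ on average over $s$, and hence for some $s$.

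**Proper learners.** In Construction 2, condition on $\mathcal E$. The vector $s'$ is uniform and independent of $(U,\zeta,y)$. So, given $s'$, the test point is independent of $S'$ and is distributed as
$$y\big(\tfrac R2e_0-Z_{t_1}(s')+\zeta\big).\tag{6}$$
Fix $s'$ and an output $W$. Let $e_{\rm jump}$ be its error on (6), and let $e_{\rm light}$ be its error on the light components of $Q_{s'}$. We claim that
$$e_{\rm jump}+e_{\rm light}\ge1/100.\tag{7}$$

Write $w=W_1-W_2=(w_0,w')$ and $\psi=R\langle w',s'\rangle/\sqrt{d'}-Rw_0/2$. The classifier errs whenever $y\langle w,x\rangle<0$. On a light point, this quantity has mean $\psi$ and variance at most $\|w'\|^2/4$. On (6), it equals
$$-\psi+X+\langle w',\zeta\rangle,$$
where $X$ is independent of $\zeta$, has mean zero, and has variance at most $\tau^2\|w'\|^2$. There are four cases.

- If $w=0$, label 2 is never predicted, and both errors are at least $1/2$.
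- If $w'=0$ and $w_0\ne0$, the two quantities are the nonzero constants $\psi$ and $-\psi$. One of the errors is 1.
- If $w'\ne0$ and $\psi\le-\|w'\|$, Chebyshev's inequality gives $e_{\rm light}\ge3/4$.
- If $w'\ne0$ and $\psi>-\|w'\|$, then $-\psi<\tau\|w'\|$. By Cantelli's inequality, $X\le\tau\|w'\|$ with probability at least $1/2$. Independently, $\langle w',\zeta\rangle<-2\tau\|w'\|$ with probability greater than $0.02$. Hence $e_{\rm jump}\ge1/100$.

This proves (7). Averaging over $s'$, $S'$ and the learner's coins, one of the two errors has expectation at least $1/200$.

If it is $e_{\rm jump}$, apply Lemma 5.1 to the stated attack, for which $\Pr[\mathcal E]\ge p/2$. If it is $e_{\rm light}$, apply the lemma to the event that the test point is light, with $Q'=Q_s$. This event has probability $2\alpha$ and satisfies (4), and $(s,S')$ now has the law that $(s',S')$ had above. In either case the expected targeted error is at least $\min\{p/2,2\alpha\}/250>\epsilon$. □

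### A.3 Proof of Theorem 1.3(a)

Take $\gamma=c\gamma_{\rm lc}$ in Construction 3, so that $\gamma^4\ge c^4C/\eta$. The point $Re_0$ lies in $M_s$. In a Gaussian component, $y\langle v_s,x\rangle$ has mean above $7\gamma$ and variance $1/4$. So both $\beta$ and $\Pr[(x,y)\notin M_s\mid\mathcal E]$ are at most $e^{-\gamma^2}\le2\gamma^{-4}$.

Condition on $\mathcal E$ and write $x=ys+\zeta$. Let $\zeta^\perp$ be the part of $\zeta$ orthogonal to $s$. Then
$$\|s-s'\|=\frac{|\langle s,x\rangle|}{\|x\|}\le\frac{R^2+|\langle s,\zeta\rangle|}{\|\zeta^\perp\|}.$$
The last numerator and denominator are independent, and $\mathbb E\|\zeta^\perp\|^{-2}=2/(d'-3)$. Hence $\mathbb E\|s-s'\|=O(\gamma^2/\sqrt d)$. Two Gaussians with covariance $\frac12\mathbb I$ have total variation at most the distance between their means. Therefore
$$\mathbb E[\mathrm{TV}(Q_s,Q')\mid\mathcal E]=O(\alpha\gamma^2/\sqrt d)=O(c^2\eta),$$
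and (4) holds.

Given $x$, the density of $(s,y)$ with respect to the uniform measure is proportional to $\exp(2y\langle s,x\rangle)$. Reflecting $s$ in $x^\perp$ and negating $y$ preserves this density and fixes $s'$. So $y$ is uniform given $(x,s')$, and every learner errs with conditional probability at least $1/2$. Lemma 5.1 gives the bound $2\alpha'(\frac12-10^{-3})\ge0.9\alpha$. □

### A.4 Proof of Proposition 5.2

Let $y$ be uniform and $x=y(4\gamma e_0+\zeta)$, with $\zeta\sim N(0,\mathbb I_{d'})$. Write $\zeta$ for the noise in the test point and $\zeta_i$ for the noise in the sample. With probability $1-e^{-\Omega(d)}$, standard Gaussian and binomial tail bounds give all of the following:

- $d/2\le\|\zeta\|^2\le2d$, and $\langle\zeta,\zeta_i\rangle\le\|\zeta\|^2/4$ for every $i$;
- $\sum_i\zeta_i\zeta_i^\top\preceq2n\mathbb I$;
- each label occurs at least $n/4$ times.

Replace one example by $(x,-y)$. Within each label class, give every pair the reciprocal of the class size as its weight. All row sums are 1 and all weights are at most $8/n$. The matrix in the source program is then the within-class scatter. Measuring it about the points $\pm4\gamma e_0$ bounds it by $(2n+64\gamma^2+2d)\mathbb I_d\preceq4n\mathbb I_d$. So these weights are feasible and keep every example.

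Let $w=e_0-8\gamma\zeta/\|\zeta\|^2$ and $W=(w,-w)/2$. Then $\|W\|_F\le1$. This matrix has margin at least $2\gamma$ on the clean examples and $4\gamma$ on $(x,-y)$. Every minimizer therefore has zero hinge loss, and so labels $x$ by $-y$. □

## B SAMPLE COMPLEXITY

**Proof of Lemma 5.3.** We have $\mathbb E_{\mathcal D_j}\|W^*(x-\mu_j)\|^2\le1$, so some support point has $\|W^*(x-\mu_j)\|\le1$. Let $y_j^*$ be its label. The margin at $\mu_j$ follows from the Lipschitz bound.

A support point with another label has $\operatorname{mar}(W^*x,y_j^*)\le-\gamma$. This forces $\|W^*(x-\mu_j)\|\ge\sqrt2\gamma-1\ge\gamma$, which has probability at most $\gamma^{-2}$. A logconcave support is connected, so it lies in just one of the disjoint closed sets $\{x:\operatorname{mar}(W^*x,y)\ge\gamma\}$.

Let $G_j$ consist of the draws from component $j$ with label $y_j^*$ and $\|\bar x_i-\mu_j\|^2\le4d/\eta$. In every component, a draw is excluded with probability at most $\gamma^{-2}+\eta/4\le\eta/2$. By Chernoff bounds, (R1) fails with probability at most $(K+1)e^{-\Omega(\eta n)}$.

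The sum in (R2) consists of $n$ independent positive semidefinite matrices of norm at most $4d/\eta$, and its expectation is at most $q_jn\mathbb I_d$. By Lemma E.1, it is at most $3q_jn\mathbb I_d$ except with probability $de^{-\alpha\eta n/(4d)}$. Together with (R1), this gives (R2).

Since $\eta\le c\alpha$, we have $\alpha N\ge24$. A block has fewer than $q_jN/2$ draws from component $j$ with probability at most $e^{-\alpha N/8}<1/20$. By Hoeffding's inequality, (R3) fails for this $j$ with probability at most $e^{-T/200}$, and $T\ge n/(2N)\ge70\eta n$. A union bound over $K\le1/\alpha$ components finishes the proof. □

## C ANALYSIS OF ALGORITHM 2

We first record two properties of Program (3).

**A feasible solution.** Suppose $I$ contains sets $H_j\subseteq G_j$ of unreplaced indices, for some collection of components $j$, with $|H_j|\ge\max\{\alpha n/2,|G_j|/2\}$. Set $a_{ii'}=1/|H_j|$ on each $H_j\times H_j$, and zero elsewhere. The set $H_j$ contributes twice its scatter matrix to (3). By (R2), this is at most $8|G_j|\mathbb I_d\preceq16|H_j|\mathbb I_d$. So the solution is feasible, and
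$$\operatorname{opt}\mathrm{SG}(I)\ge\sum_j|H_j|.\tag{8}$$

**Transfer of second moments.** Take any feasible solution, a set $H\subseteq I$ with $|I\setminus H|\le\alpha n/4$, and an affine function $f$ whose gradient has norm one. The cap on pair weights gives $\sum_{i'\in H}a_{ii'}\ge a_i/2$. Hence
$$a_if(x_i)^2\le4\sum_{i'\in H}a_{ii'}\big[(f(x_i)-f(x_{i'}))^2+f(x_{i'})^2\big].$$
Summing over $i$, and using symmetry and the matrix constraint,
$$\sum_{i\in I}a_if(x_i)^2\le64|I|+4\sum_{i\in H}f(x_i)^2.\tag{9}$$

**Proof of Proposition 5.4.**

**Step 1: most local averages are close to their means.** Let $G'$ be the set of unreplaced indices in $\bigcup_jG_j$. It omits at most $2\eta n$ indices. By (8), the solution of $\mathrm{SG}([n])$ has $\sum_i(1-a_i)\le2\eta n$. So all but $4\eta n$ indices are kept.

Let $e\perp V$ be a unit vector. By (9) with $H=G'$ and by (R2), $\sum_ia_i\langle e,x_i\rangle^2\le80n$. For a kept index $i$, symmetry gives $a_{ii'}/a_i\le4a_{i'}/(\alpha n)$. Jensen's inequality then yields $\|P^\perp\tilde x_i\|^2\le320/\alpha$.

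Inside $V$, take traces in (3) and (R2), again using Jensen's inequality for the first sum:
$$\sum_{i\text{ kept}}\|P(\tilde x_i-x_i)\|^2\le\frac{64n}\alpha,\qquad\sum_{i\in G'}\|P(x_i-\mu_{j(i)})\|^2\le\frac{8n}\alpha.$$
So $\|\tilde x_i-\mu_{j(i)}\|^2$ sums to at most $464n/\alpha\le r^2\eta n$ over the kept indices of $G'$.

Call $i$ *nice* if it lies in $G'$, is kept, and has $\|\tilde x_i-\mu_{j(i)}\|\le r$. At most $7\eta n\le\alpha n/8$ indices are not nice. By (R1), the set $H_j$ of nice indices in $G_j$ has $|H_j|\ge\max\{\alpha n/2,|G_j|/2\}$.

**Step 2: the groups.** Any two indices of $H_j$ are neighbors. So they are all core and lie in one group $g(j)$. This proves item 2 and the claims on labels and weights.

Every core index has a nice neighbor, which lies in the same group. Hence $j\mapsto g(j)$ is onto, and each $\tilde x_i$ in group $g$ is within $3r$ of some $\mu_j$ with $g(j)=g$. Along a path in the group, the associated means move by at most $8r$ per step. There are at most $1/\alpha$ means, so any two means of one group are within $D:=8r/\alpha=\Delta/5$.

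**Step 3: the centers.** Fix $g$ and put $n_g=|I_g|$. Let $H$ and $G$ be the unions of the $H_j$ and the $G_j$ with $g(j)=g$. Put $m_g=|I_g\setminus H|+|G\setminus H|$. Both differences consist of indices that are not nice, so
$$\sum_gm_g\le14\eta n,\qquad m_g\le n_g,\qquad|H|\ge n_g/2,\qquad|G|\le2n_g.$$
Let $a_i$ now denote the row sums from $\mathrm{SG}(I_g)$. By (8), $\sum_ia_i\ge|H|$. In particular $\sum_{i\in H}(1-a_i)\le|I_g\setminus H|$.

For any unit $e$ and any $j$ with $g(j)=g$, apply (9) to $f(x)=\langle e,x-\mu_j\rangle$. By (R2) and Step 2, $\sum_{i\in H}f(x_i)^2\le(16+2D^2)n_g$. Jensen's inequality gives
$$\|c_g-\mu_j\|^2\le256+16D^2\le\Delta^2,$$
which completes item 1.

Now let $f(x)=\langle e,x\rangle$ for a unit $e\perp V$. The definition of $V$ and (R2) give $\sum_{i\in G}f(\bar x_i)=0$ and $\sum_{i\in G}f(\bar x_i)^2\le8n_g$. Put $\kappa_i=1-a_i$ on $H$ and $\kappa_i=1$ on $G\setminus H$. Then $\sum_i\kappa_i\le m_g$, and
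$$\sum_{i\in I_g}a_if(x_i)=\sum_{i\in I_g\setminus H}a_if(x_i)-\sum_{i\in G}\kappa_if(\bar x_i).\tag{10}$$
By (9), $\sum_{i\in I_g}a_if(x_i)^2\le96n_g$. Cauchy–Schwarz therefore bounds (10) by $\sqrt{96m_gn_g}+\sqrt{8m_gn_g}\le13\sqrt{m_gn_g}$. Dividing by $\sum_ia_i\ge n_g/2$ gives
$$\|P^\perp c_g\|\le26\sqrt{m_g/n_g}\le26.$$
It follows that $\theta\le676\cdot14\eta\le10^4\eta$. □

## D ANALYSIS OF ALGORITHM 1

### D.1 Proof of Lemma 5.5

Comparing $W$ with $W^*$ in (2) gives $\lambda\|W\|_F^2+\ell(\lambda)\le\lambda$, which is item 1. The optimality condition is
$$\lambda W=-\sum_i\omega_iu_ic_i^\top.\tag{11}$$
Multiplying by $P^\perp$ and applying Cauchy–Schwarz gives item 2.

Let $F(\lambda)\in[0,1]$ be the optimal value of (2) divided by $\lambda$. Using $\operatorname{Fit}_\lambda$ as a candidate at $2\lambda$ shows that $F(2\lambda)\le F(\lambda)-\ell(\lambda)/(2\lambda)$. Telescoping gives item 3.

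For item 4, let $c_i'$ be the moved points, $W'$ the new fit, and $E=W-W'$. Put $\nu^2=\sum_i\omega_i\|u_i-u_i'\|^2$. By (11) for both fits,
$$\lambda\|E\|_F^2=-\sum_i\omega_i\langle u_i-u_i',Ec_i'\rangle-\sum_i\omega_i\langle u_i,E(c_i-c_i')\rangle.$$
We have $Ec_i'=(Wc_i-W'c_i')-W(c_i-c_i')$. The identity minus a projection onto a convex set is firmly nonexpansive, so
$$\langle u_i-u_i',Wc_i-W'c_i'\rangle\ge\|u_i-u_i'\|^2.$$
The first term on the right is therefore at most $-\nu^2+\Delta\nu$. The second is at most $\sqrt\lambda\,\|E\|_F\Delta\le\lambda\|E\|_F^2+\Delta^2/4$. Thus $\nu^2\le\Delta\nu+\Delta^2/4$, and $\nu\le2\Delta$. □

### D.2 Proof of Theorem 1.2(b)

Fix a regular sample. Call a test point $x=\mu_j+z$ from component $j$ *typical* if its label is $y_j^*$ and $\|Pz\|\le\gamma/16$. By Lemma 5.3 and Markov's inequality, a point is atypical with probability at most $\gamma^{-2}+512/(\alpha\gamma^2)\le\epsilon/2$. For a typical point, only the first and last terms of (5) remain to be bounded.

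**The proper learner.** Lemma 5.5(1) and $\pi_g\ge\alpha/2$ bound the first term by $\sqrt{2\lambda/\alpha}=\gamma/16$. Lemma 5.5(2) bounds the last term by $\sqrt{\theta/\lambda}\,\|z\|$. So a typical point is classified correctly whenever
$$\theta\|z\|^2\le2^{-17}\alpha\gamma^4.\tag{12}$$
For every admissible $S$ we have $\theta\le10^4\eta$, and $\mathbb E\|z\|^2\le d$. The probability that (12) fails for some admissible $S$ is therefore $O(\eta d/(\alpha\gamma^4))\le\epsilon/2$.

**The improper learner.** A large $\lambda$ may sacrifice some components. We first list those at risk, in a way that does not depend on $S$.

For a block $B$, let $W^\circ_{B,\lambda}$ be the fit to the points $(\mu_{j(i)},y^*_{j(i)})_{i\in B}$ with weights $1/N$. Let $\ell_B(\lambda)$ be its loss, as in Lemma 5.5. Say that $B$ *sacrifices $j$ at $\lambda$* if $B$ has at least $q_jN/2$ indices with $j(i)=j$ and
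$$\operatorname{dist}(W^\circ_{B,\lambda}\mu_j,\mathcal K_{y_j^*})>\gamma/32.$$
Let $J_\lambda$ be the set of components sacrificed at $\lambda$ by more than $T/10$ blocks. Then
$$\frac1{20}\Big(\frac\gamma{32}\Big)^2\sum_{j\in J_\lambda}q_j\le\frac1T\sum_B\ell_B(\lambda).$$
Lemma 5.5(3) now gives
$$\sum_{\lambda\in2^{\mathbb Z}}\frac1\lambda\sum_{j\in J_\lambda}q_j=O(\gamma^{-2}).\tag{13}$$

Fix a typical test point and any admissible $S$. Since $P^\perp z=P^\perp x$, Proposition 5.4 gives $\|P^\perp z\|\le\rho\le\|z\|+\gamma$. So the chosen $\lambda$ is at most
$$\Lambda(z):=2\cdot10^8\eta(\|z\|+\gamma)^2/\gamma^2.$$
Suppose that $j\notin J_\lambda$. Discard four kinds of blocks, each numbering at most $T/10$:

- blocks with an index $i\notin I_{g(j(i))}$, of which there are at most $7\eta n\le T/10$;
- blocks with fewer than $q_jN/2$ indices from component $j$, bounded by (R3);
- blocks that sacrifice $j$ at $\lambda$;
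- blocks with $\frac1N\sum_g|B\cap I_g|\,\|P^\perp c_g\|^2>2\cdot10^5\eta$. These quantities sum to at most $n\theta/N\le2T\theta$, so Markov's inequality applies.

Consider a remaining block. Its points have the same labels as those defining $W^\circ_{B,\lambda}$ and lie within $\Delta$ of them. The indices from component $j$ have total weight at least $\alpha/2$. By Lemma 5.5(4), the first term of (5) is at most
$$\gamma/32+\Delta\sqrt{8/\alpha}\le\gamma/16.$$
By Lemma 5.5(2), the last term is at most $\rho\sqrt{2\cdot10^5\eta/\lambda}\le\gamma/16$. So at least $6T/10$ blocks vote for $y_j^*$.

A typical point can thus be misclassified, under any admissible $S$, only if $j\in J_\lambda$ for some $\lambda\le\Lambda(z)$. This condition does not involve $S$. By Markov's inequality and (13), its probability is at most
$$\sum_{\lambda\in2^{\mathbb Z}}\ \sum_{j\in J_\lambda}q_j\frac{\mathbb E[\Lambda(z)\mid j]}\lambda=O\Big(\frac{\eta d}{\gamma^4}+\frac\eta{\gamma^2}\Big)\le\frac\epsilon2.$$

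**Running time.** Training solves at most $n+1$ semidefinite programs. The proper output needs one convex quadratic program, and an improper prediction needs $T$ of them. □

### D.3 Proof of Theorem 1.3(b) and (c)

**Part (b).** Use the proper learner, and put $t=\log(2/\epsilon)$. A test point from component $j$ always has label $y_j^*$. By Lemma E.2, except with probability $\epsilon$,
$$\|Pz\|=O(\alpha^{-1/2}+t)\le\gamma/16\qquad\text{and}\qquad\|z\|^2=O(d+t^2).$$
With $\theta\le10^4\eta$, the assumed margin then implies (12).

**Part (c).** It suffices to improve the bound on $\theta$. Put $L=1+\log(4/\eta)$ and $\phi(u)=(|u|-L)_+$. By Lemma E.2, $\mathbb E_{\mathcal D_j}\phi(\langle e,x-\mu_j\rangle)\le e^{1-L}=\eta/4$ for every unit $e$.

Apply Lemma E.3 to the vectors $\mathbf 1\{j(i)=j\}(\bar x_i-\mu_j)$. By Markov's inequality and a union bound, all $K$ uniform deviations are at most $\alpha\eta/2$, except with probability $O(\sqrt{d/n}/(\alpha^2\eta))\le\delta/2$. Together with (R1), this gives
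$$\sum_{i\in G_j}\phi(\langle e,\bar x_i-\mu_j\rangle)\le\eta|G_j|\qquad\text{for all $j$ and all unit }e.\tag{14}$$

In Step 4 of Algorithm 2, add the constraints
$$\sum_{i,i'}a_{ii'}\big(|\langle e,x_i-x_{i'}\rangle|-2L\big)_+\le4\eta n_g\qquad\text{for all unit }e.$$
By (14) and $|G|\le2n_g$, the solution used to prove (8) satisfies them. So Proposition 5.4 still holds.

We now bound (10) more carefully, with $f(x)=\langle e,x\rangle$ and $e\perp V$ as before. For $i'\in H$,
$$|f(x_i)|\le3L+\big(|f(x_i)-f(x_{i'})|-2L\big)_++\phi(f(x_{i'})).$$
Average this over $i'\in H$ with the weights $a_{ii'}$, whose total is at least $a_i/2$. Then multiply by $a_i$ and sum over $i\in I_g\setminus H$. This bounds the first sum in (10) by $3Lm_g+12\eta n_g$ in absolute value. By (14), the second sum is at most $Lm_g+2\eta n_g$ in absolute value. Hence
$$\|P^\perp c_g\|\le8Lm_g/n_g+28\eta.$$
Since $n_g\ge\alpha n/2$ and $\sum_gm_g\le14\eta n$, we obtain $\theta=O(L^2\eta^2/\alpha)$.

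Condition (12) now holds once $\gamma^4$ exceeds a large multiple of $L^2\eta^2(d+t^2)/\alpha^2$. The term $\gamma_{\rm lc}\sqrt{\log(1/\eta)}$ in the margin covers the part involving $d$. The term $\gamma_0'$ covers the part involving $t$, because $L=O(\gamma_0')$, $t=O(\gamma_0')$ and $\eta\le\alpha$. □

## E USEFUL LEMMAS

**Lemma E.1 (Matrix Chernoff; Tropp, 2012).** *Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i\preceq m\mathbb I_d$. Then $\Pr[\|\sum_iX_i\|\ge3m]\le de^{-m/b}$.*

**Lemma E.2 (Logconcave tails).** *Let $z$ be a logconcave vector in $\mathbb R^m$ with mean zero and covariance at most $\mathbb I_m$, and let $t\ge0$. Linear images of $z$ are logconcave, and $\Pr[|\langle u,z\rangle|>t]\le e^{1-t}$ for every unit $u$ (Lovász & Vempala, 2007). Also, $\Pr[\|z\|>C_0(\sqrt m+t)]\le e^{-t}$ for a universal constant $C_0$ (Paouris, 2006).*

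**Lemma E.3 (Symmetrization and contraction; Ledoux & Talagrand, 1991).** *Let $z_1,\dots,z_n$ be independent and identically distributed with $\mathbb E\|z_1\|^2\le d$. Let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Then*
$$\mathbb E\sup_{\|u\|=1}\Big|\frac1n\sum_i\phi(\langle u,z_i\rangle)-\mathbb E\phi(\langle u,z_1\rangle)\Big|\le4\sqrt{d/n}.$$
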